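# A Likelihood-Ratio Proof of the Multi-Task Regret Bound for CoCo-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the multi-task regret bound of Mukherjee et al. [2026] for Thompson sampling with a learned population prior. The original proof imports a prior-sensitivity theorem. We instead record the posterior samples as part of a run, which makes the likelihood ratio between two runs an explicit product. A scalar product inequality and Jensen's inequality then give the bound with its original constants. As in the original proof, the true-prior reference continues from the learner's initial forced pulls. We show separately that this convention is necessary: against a reference that never sees those pulls, the bound can fail even when the prior is known.

## 1 Introduction

A recommender or treatment policy that meets each user only briefly depends heavily on its prior. In a multi-task bandit, that prior is estimated from earlier users. One then needs to know how much reward the estimation error costs.

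We study the answer given for CoCo-Bandits by Mukherjee et al. [2026, Theorem 1]. Their theorem assumes a contraction rate for the learned population density and converts it into a regret bound. The difficulty lies in the conversion. A wrong prior changes the actions, the actions change the data, and the data change all later posteriors.

**Related work.** The original proof delegates this difficulty to Simchowitz et al. [2021], whose argument is the closest to ours and the simplest earlier one that we know. They show that a prior error of $\epsilon$ in total variation costs at most $2BH^2\epsilon$ over $H$ rounds with means in $[0,B]$. Their proof passes through total variation distances between trajectories, actions, posteriors and priors. The inequality and its constant are theirs, and our contribution is the direct derivation summarised in Table 1.

Round-by-round couplings also appear in Kveton et al. [2021] for Gaussian priors and in Tan et al. [2026] for approximate samplers. Changes of measure have been used in other ways. Russo and Van Roy [2014] reweight the environment while keeping the algorithm fixed. Bastani et al. [2022] and Peleg et al. [2022] use the randomness of the initial rounds to align Gaussian posteriors. We reweight the posterior samples, and we use the observation of Russo and Van Roy [2014] that a correctly specified sample has the same law as the true parameter.

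| Step | Existing proof, including the cited theorem | This proof |
|---|---|---|
| Runs to single rounds | Performance-difference lemma for total variation | Scalar product inequality |
| Actions to posteriors | Monte Carlo property | Not needed |
| Posteriors to priors | De-conditioning lemma | Jensen's inequality |
| Forced initial pulls | Conditioning on their outcomes | No separate step |
| Sum over tasks | Vacuity, good-event and tail lemmas | One inequality |

Table 1: Ingredients of the two proofs.

**Contributions.**

- **Proof.** We derive the regret bound from its hypotheses without citing any bandit result. The whole argument is in Appendix Sections A.1 and A.2.
- **Reference policy.** The original statement admits a second reading, which its proof does not cover. We give a criterion for that reading to hold and an example in which it fails.

Section 2 fixes the setting and Section 3 explains the idea. Section 4 states the results, and Section 5 discusses their scope. The proofs follow in the appendix.

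## 2 Problem Setting

This section recalls the sequential construction that the original theorem analyses.

### 2.1 Environment and Interaction Protocol

Tasks $i=1,\dots,N$ arrive in order. Task $i$ has a hidden mean vector $\boldsymbol\mu_i\in[0,B]^K$ and an observed context $x_i$. The pairs $(\boldsymbol\mu_i,x_i)$ are i.i.d. with density $p^\star$. Pulling arm $a$ returns $\mu_{i,a}$ plus independent $\mathcal N(0,\sigma^2)$ noise. Each task lasts $T_{\rm user}=K+H$ rounds.

*Aligned Thompson sampling* with prior $\pi$, written $\mathrm{ATS}(\pi)$, begins with an *alignment* phase that pulls each arm once. In each remaining round $t=1,\dots,H$, it draws $\boldsymbol\theta_t$ from the posterior determined by $\pi$ and the task's history. It then plays an arm $a_t\in\arg\max_a\theta_{t,a}$, with ties resolved by a fixed function of $\boldsymbol\theta_t$.

### 2.2 Observations

Let $\mathcal A_n$ contain the contexts and alignment rewards of the first $n$ tasks. From $\mathcal A_n$ the learner obtains a joint density $\hat p_n$. On task $i=n+1$ it runs $\mathrm{ATS}(\hat\pi_{n,i})$, where the prior $\hat\pi_{n,i}$ depends on $\mathcal A_n$ and $x_i$. Mukherjee et al. construct both objects from a log-Gaussian-process posterior, but our argument allows any construction. The true prior $\pi_i^\star$ is the conditional law of $\boldsymbol\mu_i$ given $x_i$.

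### 2.3 Performance Metric

The *value* of a rule on a task is the expected sum of the means of the arms it pulls. Conditionally on $\mathcal A_n$ and $x_i$, define

$$D_i:=\text{value of }\mathrm{ATS}(\pi_i^\star)-\text{value of }\mathrm{ATS}(\hat\pi_{n,i}).$$

The alignment rounds cancel, so $|D_i|\le BH$.

The multi-task regret $\mathrm{MTR}_i$ is the learner's shortfall against True-Prior Thompson sampling. Following Lemma 1 and Appendix E.2 of Mukherjee et al., both rules play their last $H$ rounds from a common alignment history, and the first $K$ rounds are charged at most $BK$. Thus

$$\mathrm{MTR}_i\le BK+D_i. \tag{1}$$

If the reference is also scored on the alignment pulls, then $\mathrm{MTR}_i=D_i$. Section 4 additionally treats a reference that never sees the alignment history.

## 3 Method

Let $w$ be the density of the learned prior with respect to the true prior. On any given history, the two rules multiply their priors by the same likelihood. Their sampling densities therefore still differ by the factor $w$, up to normalisation. If the samples are kept in the record of a run, the likelihood ratio of the two runs is

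$$\prod_{t=1}^H\frac{w(\boldsymbol\theta_t)}{\mathbb E[w(\boldsymbol\theta_t)\mid\text{history}]}.$$

In the true-prior run, every $\boldsymbol\theta_t$ has the true prior as its marginal law, however the data were collected. The mean deviation of each numerator from $1$ is therefore exactly the $L^1$ distance between the priors. Each denominator is a conditional average of its numerator, so it deviates no more. Adding these deviations gives the sensitivity bound.

## 4 Theoretical Analysis

**Scope of the analysis.** We use the contraction and stability hypotheses of the original theorem. Write $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Fix a burn-in index $\ell$, rates $\varepsilon_n$, and positive constants $C_{\rm ctr},c_1,c_2,p_{\min}$. In the original paper, $p_{\min}$ is a lower bound on the context density.

**Assumption 1 (Contraction).** For $n\ge\ell$, the event $\mathcal C_n:=\{h(\hat p_n,p^\star)\le C_{\rm ctr}\varepsilon_n\}$ satisfies $\mathbb P(\mathcal C_n^c)\le c_1e^{-c_2n\varepsilon_n^2}$.

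**Assumption 2 (Conditional stability).** For $n\ge\ell$ and $i=n+1$, on $\mathcal C_n$ we have $\mathrm{TV}(\pi_i^\star,\hat\pi_{n,i})\le 4h(\hat p_n,p^\star)/p_{\min}$.

**Theorem 1 (Cumulative multi-task regret).** *Suppose Assumptions 1 and 2 hold, and put*

$$R_N:=BT_{\rm user}\ell+\frac{8BH^2C_{\rm ctr}}{p_{\min}}\sum_{n=\ell}^{N-1}\varepsilon_n+BH\sum_{n=\ell}^{\infty}c_1e^{-c_2n\varepsilon_n^2}.$$

*Then $\sum_{i=1}^N\mathbb E|D_i|\le R_N$. In particular,*

$$\sum_{i=1}^N\mathbb E[\mathrm{MTR}_i]\le BKN+R_N. \tag{2}$$

Inequality (2) is inequality (6) of Mukherjee et al., term for term. The three parts of $R_N$ pay for the first $\ell$ tasks, for the prior error when contraction holds, and for failures of contraction. We do not need the original non-vacuity condition on $\ell$.

**The reference policy.** Section 2.3 of Mukherjee et al. defines True-Prior Thompson sampling without an alignment phase. Their theorem can therefore also be read as a comparison with this *unaligned* rule, although their proof uses a common alignment history.

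Let $\Gamma$ be the value of the unaligned rule minus that of $\mathrm{ATS}(\pi_i^\star)$, both over $T_{\rm user}$ rounds and averaged over the context. This number does not depend on the learner. By Theorem 1, the cumulative regret against the unaligned rule is

$$N\Gamma+\sum_{i=1}^N\mathbb E D_i\ \in\ [N\Gamma-R_N,\ N\Gamma+R_N].$$

Hence (2) also holds for this reference whenever $\Gamma\le BK$. When $R_N=o(N)$, it holds for all $N$ only if $\Gamma\le BK$. That condition can fail, because extra observations can make Thompson sampling worse.

**Proposition 2 (The common alignment history is necessary).** *Let $K=4$ and $B=1$. For every $G>0$, there are $\sigma$, $H$ and a smooth, strictly positive population density for which $\Gamma>G$.*

With $G=BK$, the unaligned reading of (2) therefore fails for every learner that satisfies the assumptions with $R_N=o(N)$. This includes the learner that is given $p^\star$ exactly, for which one may take $\varepsilon_n=n^{-1/4}$.

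## 5 Conclusion

The regret bound for CoCo-Bandits follows from one likelihood ratio. Keeping the posterior samples in the record removes the need to couple adaptive histories or to bound distances between posteriors.

**Scope of the results.** Contraction is a hypothesis here, as it is in the original theorem, and we do not establish it for noisy alignment data. Like that theorem, ours concerns sequential tasks and exact posterior sampling.

**Future work.** The example behind Proposition 2 uses strongly dependent arms. It would be useful to know whether $\Gamma\le BK$ holds when the arms are independent.

# Appendix

## A Proof of Theorem 1

### A.1 The Single-Task Bound

All densities in the log-Gaussian-process model are positive on a common domain. The learned prior therefore has a density $w$ with respect to the true prior. Remark 1 covers arbitrary priors. We write $y_+=\max(y,0)$.

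**Lemma 1 (Prior sensitivity with alignment).** *Let $\boldsymbol\mu\sim\pi$ take values in $[0,B]^K$, and let $d\hat\pi=w\,d\pi$. The difference $D$ between the values of $\mathrm{ATS}(\pi)$ and $\mathrm{ATS}(\hat\pi)$ satisfies*

$$|D|\le 2BH^2\,\mathrm{TV}(\pi,\hat\pi).$$

*Proof.* A run consists of $\boldsymbol\mu$, the samples $\boldsymbol\theta_1,\dots,\boldsymbol\theta_H$, and all actions and rewards. Expectations refer to the run of $\mathrm{ATS}(\pi)$. Let $\mathcal H_t$ be the action–reward history just before $\boldsymbol\theta_t$ is drawn, including alignment, and put

$$W_t:=w(\boldsymbol\theta_t),\qquad M_t:=\mathbb E[W_t\mid\mathcal H_t].$$

The Gaussian likelihood is positive, so $M_t>0$. By Bayes' rule, the posterior of $\hat\pi$ given $\mathcal H_t$ has density $w/M_t$ with respect to the posterior of $\pi$. Every other step of the run has the same conditional law under both rules. The run of $\mathrm{ATS}(\hat\pi)$ therefore has density

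$$\Lambda=\prod_{t=1}^H\frac{W_t}{M_t}$$

with respect to the run of $\mathrm{ATS}(\pi)$. Hence $D=\mathbb E[(1-\Lambda)\sum_{t=1}^H\mu_{a_t}]$. The sum lies in $[0,BH]$, and $\mathbb E(1-\Lambda)_+=\mathbb E(\Lambda-1)_+$ because $\mathbb E\Lambda=1$. Thus

$$|D|\le BH\,\mathbb E(1-\Lambda)_+. \tag{3}$$

For numbers $y_j\ge0$ we have $(1-\prod_jy_j)_+\le\sum_j(1-y_j)_+$. This is the union bound for independent events with probabilities $(1-y_j)_+$. Also $(1-1/y)_+\le(y-1)_+$ for $y>0$. Apply these facts to $\Lambda$, and then apply Jensen's inequality to $M_t$:

$$\mathbb E(1-\Lambda)_+\le\sum_{t=1}^H\mathbb E\big[(1-W_t)_++(M_t-1)_+\big]\le\sum_{t=1}^H\mathbb E|W_t-1|. \tag{4}$$

Given $\mathcal H_t$, the vectors $\boldsymbol\theta_t$ and $\boldsymbol\mu$ have the same law, so $\boldsymbol\theta_t\sim\pi$. Each term on the right of (4) therefore equals $\int|w-1|\,d\pi=2\,\mathrm{TV}(\pi,\hat\pi)$. ∎

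### A.2 Summing over Tasks

*Proof of Theorem 1.* Let $i=n+1$ with $n\ge\ell$. The tasks are independent, so $\boldsymbol\mu_i\sim\pi_i^\star$ given $\mathcal A_n$ and $x_i$, and this conditioning fixes $\hat\pi_{n,i}$. Use Lemma 1 and Assumption 2 on $\mathcal C_n$, and $|D_i|\le BH$ on its complement:

$$|D_i|\le\frac{8BH^2C_{\rm ctr}}{p_{\min}}\,\varepsilon_n+BH\,\mathbf 1\{\mathcal C_n^c\}.$$

Take expectations, apply Assumption 1, and sum over $n$. The first $\ell$ tasks add at most $BH\ell\le BT_{\rm user}\ell$. This gives $\sum_i\mathbb E|D_i|\le R_N$, and (2) follows from (1). ∎

**Remark 1 (Arbitrary priors).** Lemma 1 also holds when $\hat\pi=w\pi+\nu$ with $\nu$ singular to $\pi$. Let $L_t$ be the likelihood of $\mathcal H_t$. The normaliser $M_t$ gains the nonnegative term $\int L_t\,d\nu/\int L_t\,d\pi$. Its mean is $\nu(\mathbb R^K)$, because for each fixed $\boldsymbol\theta$ the quantity $L_t(\boldsymbol\theta)/\int L_t\,d\pi$ is a likelihood ratio for $\mathcal H_t$. Now $\Lambda$ is the density of the absolutely continuous part of the second run. The quantity $\mathbb E(1-\Lambda)_+$ is still the total variation distance between the runs, so (3) holds. Each term on the right of (4) becomes $\int|w-1|\,d\pi+\nu(\mathbb R^K)=2\,\mathrm{TV}(\pi,\hat\pi)$.

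## B Proof of Proposition 2

Theorem 1 does not depend on this section. The construction builds on the known fact that Thompson sampling ignores an informative arm once it knows that the arm is not best [Russo et al., 2018, Section 8.2.2]. Here the alignment phase supplies that knowledge.

**Construction.** For a large integer $m$, put $\sigma=m^{-1}$, $\delta=m^{-3}$, $H=m^4$ and $T=H+4$. Let the context be uniform on $[0,1]$ and independent of $\boldsymbol\mu$. We begin with the uniform prior on three states. The last step removes the ties and the atoms.

| State | $\mu_1$ | $\mu_2$ | $\mu_3$ | $\mu_4$ | Arm played when sampled |
|---|---|---|---|---|---|
| I | $1/2$ | $1$ | $1$ | $1-\delta$ | 2 |
| II | $0$ | $1$ | $1$ | $1-\delta$ | 3 |
| III | $0$ | $1-\sigma$ | $1-\delta$ | $1$ | 4 |

The Bayes regret of a rule is $T\,\mathbb E\max_a\mu_a$ minus its value. Thus $\Gamma$ is the Bayes regret of the aligned rule minus that of the unaligned rule.

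**The unaligned rule has Bayes regret $O(m^{1/3})$.** Let $q_t$ be the posterior probability of III before round $t$, and let $\phi_t=\sqrt{q_t(1-q_t)}$. Regret occurs only when exactly one of the true and sampled states is III, and it is then at most $\sigma$. The Bayes regret is therefore at most $2\sigma\sum_{t\le T}\mathbb E\phi_t^2$.

Arm 1 is never pulled, so I and II remain equally likely. Arm 2 is thus pulled with probability $(1-q_t)/2\ge\phi_t^2/2$. Suppose the pulled arm has reward density $f$ in state III and $g$ in the other states. By Bayes' rule, the conditional mean of $\phi_{t+1}$ is $\phi_t\int\sqrt{fg}$. This integral is at most $1$, and it equals $e^{-1/8}$ for arm 2. Consequently

$$\mathbb E\phi_{t+1}\le\mathbb E\phi_t-\tfrac12(1-e^{-1/8})\,\mathbb E\phi_t^3.$$

Since $\phi_1\le1/2$, summing gives $\sum_t\mathbb E\phi_t^3\le9$. By Hölder's inequality, the Bayes regret is at most $2\sigma\,9^{2/3}T^{1/3}=O(m^{1/3})$.

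**The aligned rule has Bayes regret at least $m/12$.** Let $r$ be the alignment reward of arm 1. Let $\alpha_t$ be the posterior probability of I before post-alignment round $t$. A conditional mean minimises squared error, so

$$\mathbb P(\text{state}\ne\mathrm I,\ a_t=2)=\mathbb E[\alpha_t(1-\alpha_t)]\le\mathbb E\big(\mathbf 1\{\text{state}=\mathrm I\}-\mathbf 1\{r>1/4\}\big)^2\le e^{-m^2/32}.$$

In state II, the expected number of pulls of arm 2 is therefore at most $1+3He^{-m^2/32}$.

Let $P_{\rm II}$ and $P_{\rm III}$ be the laws of the full action–reward history in the two states. By the chain rule for relative entropy [Lattimore and Szepesvári, 2020, Lemma 15.1], $\mathrm{KL}(P_{\rm II}\|P_{\rm III})$ is the sum over arms of the expected number of pulls in state II times the divergence between that arm's reward laws. Hence

$$\mathrm{KL}(P_{\rm II}\|P_{\rm III})\le\frac{1+3He^{-m^2/32}}2+\frac{(H+2)\delta^2}{2\sigma^2}=1+o(1).$$

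For large $m$, Pinsker's inequality gives $\mathrm{TV}(P_{\rm II},P_{\rm III})\le3/4$. So in every round

$$P_{\rm II}(a_t=4)+P_{\rm III}(a_t\ne4)\ge1/4.$$

Each of these errors costs at least $\delta$, and each state has probability $1/3$. The Bayes regret is at least $H\delta/12=m/12$. It follows that $\Gamma\ge m/12-O(m^{1/3})$, and we fix $m$ so that $\Gamma>G$.

**Smoothing.** Replace each atom by a smooth density on $[0,1]^4$, supported within distance $\eta$ of the atom and inside the region where its designated arm is uniquely best. Mix the result with the uniform density, giving the latter weight $\eta$. The new prior is smooth and strictly positive.

For each fixed history, the likelihood is positive and continuous in $\boldsymbol\mu$. As $\eta\to0$, the action probabilities of both rules therefore converge at every history to those of the three-state model. Each value is a finite sum over action sequences of integrals over rewards. The integrands converge pointwise. They are bounded by $T$ times the supremum of the Gaussian likelihood over $[0,1]^4$, which is integrable in the rewards. By dominated convergence both values converge, so $\Gamma>G$ for all sufficiently small $\eta$. ∎
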